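\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\vep}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Sampling regimes for nonparametric likelihood estimators]{Sharp sampling regimes for nonparametric maximum likelihood estimators of ergodic stochastic differential equations}
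\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The paper studies maximum likelihood estimation of the drift of a $d$-dimensional ergodic stochastic differential equation over nonparametric classes, from $n$ observations with time gap $\Delta$. The known sampling conditions ask that $\Delta$ be small. We show that it must not be too small. Apart from two borderline pairs $(d,\alpha)$, consistency over all compact classes of $\alpha$-H\"older drifts, $\alpha\le1$, holds if and only if $n\Delta^p\to\infty$. Here $p=d/(2\alpha)$ for the discretized likelihood and $p=\max\{d/2+1-\alpha,\,d/(1+\alpha)\}$ for the exact likelihood. We also identify the limit beyond the threshold. Over Lipschitz gradient fields with a smoother rotational part, the estimators recover the current velocity of the process instead of its drift. For noninteger $\alpha\in(1,d/2)$ they remain consistent, but under fast sampling their worst-case squared risk is of exact order $(n\Delta)^{-(\alpha-1)/(d-2)}$.
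\end{abstract}

\maketitle

\section{Introduction.}

Stochastic differential equations (SDEs) describe molecular motion, population dynamics, climate variability and interest rates, and in each of these fields the drift has to be learned from recorded trajectories. A modeler can often vouch for the regularity of the drift but not for a formula. The obvious procedure is then to maximize the likelihood over all drifts of that regularity, using every available observation. This paper shows that in several dimensions the use of every observation can ruin the estimator. It finds the sampling frequency at which this happens and identifies what is estimated instead.

Consider an ergodic SDE in $\R^d$, $d\ge2$, driven by a standard Brownian motion $W$,
\begin{equation}\label{eq:sde}
X(t)=X(0)+\int_0^t b_0(X(s))\,ds+W(t).
\end{equation}
The data are $X_i=X(i\Delta)$, $0\le i\le n$. The time gap $\Delta$ tends to zero and the time span $T=n\Delta$ tends to infinity. We study the exact maximum likelihood estimator (MLE) of $b_0$, and the approximate one (AMLE) based on the discretized Girsanov formula.

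The theory for finite-dimensional families is well developed \cite{Flo,Yos,Kes,Gob}; see \cite{Ngu} for a recent treatment of the exact MLE. Its sampling conditions, such as $n\Delta^2\to0$ or $n\Delta^3\to0$, bound $\Delta$ from above. Ganguly \cite{Gan} treats the AMLE for H\"older coefficients under a Lyapunov condition and obtains consistency whenever $T\to\infty$ and $\Delta\to0$. He also stresses that in several dimensions the continuous-time likelihood cannot be evaluated path by path, nor at a drift which depends on the path. In a finite-dimensional family this difficulty is overcome by Kolmogorov's criterion and leaves no trace in the results. Our starting point is the question whether it has statistical consequences when the parameter is the H\"older drift itself.

There is good reason to expect that it has none. A H\"older ball is compact. For independent data compactness yields consistency by Wald's argument \cite{Wald}, although the rate can be suboptimal \cite{BM}. The existing nonparametric results for diffusions do not decide the matter. Some rely on a finite entropy integral \cite{vZ}, which requires smoothness above $d/2$. Others control the complexity of the estimator by a sieve, a penalty or a prior \cite{CGR,NR,OK}. Subsampling is known to be necessary when the model is wrong at small scales \cite{PS}, and the parametric MLE is unstable under uniform perturbations of the path \cite{DFM}. Here the model is correct and the observations are exact.

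We obtain the following picture for drifts of H\"older smoothness $\alpha$.
\begin{itemize}
\item If $\alpha<1$, the estimator over the H\"older ball is consistent if and only if $n\Delta^p\to\infty$, with $p$ given in \eqref{eq:p}. At the threshold it is asymptotically a truncation of the true drift. Beyond the threshold it converges to the center of the ball, whatever the truth (Theorems \ref{th:cons} and \ref{th:holder}).
\item If $\alpha=1$ and $d\ge3$, the threshold is $n\Delta^{d/2}\to\infty$ for both likelihoods. Beyond it the maximization over potentials erases the It\^o correction in the likelihood. For instance, the exact MLE over smooth strongly convex potentials converges to the Ornstein--Uhlenbeck (OU) drift of least admissible curvature (Theorem \ref{th:lip} and Example \ref{ex}).
\item If $\alpha>1$, no condition on $\Delta$ is needed for consistency. For noninteger $\alpha<d/2$, fast sampling gives the worst-case squared risk $T^{-(\alpha-1)/(d-2)}$ (Theorem \ref{th:smooth}). This is polynomially worse than the order $T^{-\alpha/d}$ that $T$ independent observations would suggest \cite{BM}.
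\end{itemize}
In particular, for $d\ge4$ and $\alpha\le1$, the classical design $n\Delta^2\to0$ forces the failure of both estimators. We know of no earlier result in which a correctly specified diffusion model imposes a lower bound on $\Delta$ for the consistency of the MLE.

Several ideas in the proofs have precedents. Overfitting by fine-scale perturbations goes back to Birg\'e and Massart \cite{BM}, and chaining over dyadic cubes to Dudley \cite{Dud}. The stochastic integral is treated as a random functional of its integrand, as for the stochastic currents of \cite{FGGT}. The scale $T^{-1/(d-2)}$ appears in Wasserstein limit theorems for occupation measures \cite{WZ}. For gradient drifts the likelihood is essentially the score matching functional of \cite{Hyv}. The proof of Theorem \ref{th:lip} uses the unusually long sojourns of Brownian motion in small balls \cite{CT} to prescribe a Hessian at most data points, in the spirit of Alberti's theorem \cite{Alb}.

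\medskip\noindent
{\em Outline:} Section \ref{sec:frame} introduces the estimators and the assumptions, and Section \ref{sec:main} states the limit theorems. The supporting estimates are established in Section \ref{sec:aux}, and the theorems are proved in Section \ref{sec:proofs}. Appendix \ref{sec:app} contains a lemma on H\"older functions.

\medskip\noindent
{\it Notations:} \textbullet\ $\jb x=1+|x|$. \textbullet\ $\pi$ is the stationary distribution, and also its density. \textbullet\ $(\cdot,\cdot)_\pi$ and $\|\cdot\|_\pi$ are the inner product and norm of $L^2(\pi)$. The subscript $n$ refers instead to the empirical measure $\pi_n$ of $X_0,\dots,X_{n-1}$. \textbullet\ $\cD_r$ is the grid of cubes of side $r$, and $x_Q$ is the center of the cube $Q$. Sums over $r$ run over powers of $2$. \textbullet\ $|M|$ is the variation of a vector measure $M$. \textbullet\ $\cF_i$ is the $\sigma$-field at time $i\Delta$. \textbullet\ $Z_i=(X_{i+1}-X_i)/\sqrt\Delta$ and $\lambda=n\Delta^{d/2}$.

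\section{Mathematical Framework}\label{sec:frame}

\subsection{Approximate and exact likelihood functions}
Let $p^b_t(x,y)$ be the continuous transition density of \eqref{eq:sde} with drift $b$. The approximate and exact log-likelihood functions are
\begin{equation}\label{eq:lik}
\ell_A(b)=\sum_{i=0}^{n-1}\Big(b(X_i)\cdot(X_{i+1}-X_i)-\frac\Delta2|b(X_i)|^2\Big),\qquad
\ell_E(b)=\sum_{i=0}^{n-1}\log\frac{p^b_\Delta(X_i,X_{i+1})}{p^0_\Delta(X_i,X_{i+1})}.
\end{equation}
The AMLE and the MLE over a class of drifts are arbitrary measurable maximizers of $\ell_A$ and $\ell_E$ over that class. We write $\ell$ and $\hat b$ when a statement applies to both. The estimator is consistent at $b_0$ if $\|\hat b-b_0\|_\pi\to0$ in probability.

\subsection{Parameter spaces}
For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, define
\[
[f]_\alpha=\sup_{x\ne y}\frac{|D^kf(x)-D^kf(y)|}{|x-y|^{\alpha-k}},\qquad
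\|f\|_{(\alpha)}=\sum_{l=0}^k\|D^lf\|_\infty+[f]_\alpha .
\]
Given a known Lipschitz field $\bar b$ and a radius $L>0$, the H\"older ball is
\[
\cH_\alpha=\{\bar b+f:\ \|f\|_{(\alpha)}\le L\}.
\]
Given $L,R>0$, a real number $m<L$ and $K\ge0$, we also consider
\[
\cP=\big\{-\nabla U+f:\ mI\le D^2U\le LI,\ \ |\nabla U(0)|\le R,\ \ \operatorname{div}f=0,\ \ \|f\|_{(2)}\le K\big\},
\]
where $\nabla U$ is Lipschitz and the Hessian bounds hold almost everywhere. For $K=0$ and $m>0$, this is the usual class of Langevin diffusions with smooth strongly convex potentials.

For $0<\alpha\le1$ and a constant $C_0$, let $\cG_\alpha$ be the set of fields $b$ such that
\[
|b(0)|\le C_0,\qquad |b(x)-b(y)|\le C_0\big(|x-y|^\alpha\vee|x-y|\big).
\]
We take $C_0$ so large that $\cH_\alpha\subset\cG_{\alpha\wedge1}$ and $\cP\subset\cG_1$. All these classes are convex and compact for locally uniform convergence. Both functions in \eqref{eq:lik} are continuous on them for small $\Delta$ (see the proof of Lemma \ref{lem:exp}), so maximizers exist.

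\subsection{Assumptions}
The following condition is in force throughout.

\begin{condition}\label{cond}
The true drift $b_0$ belongs to the class over which the likelihood is maximized, and $x\cdot b_0(x)\le C-c|x|^{q_0}$ for some positive constants $C,c,q_0$. The process $X$ is stationary. Limits are taken along a sequence of designs with $\Delta\to0$ and $T\to\infty$.
\end{condition}

\begin{remark}\label{rem:facts}
We use the following standard consequences.
\begin{enumerate}[label=(\alph*)]
\item The process is ergodic, and $\pi$ has a positive density and moments of all orders. For $t\le1$ and $k\ge1$, we have $\E[|X(t)-X(0)|^k\mid X(0)]\le C_kt^{k/2}\jb{X(0)}^k$.
\item For drifts in $\cG_\alpha$ and $t\le1$, the transition density has two-sided Gaussian bounds centered along a flow of the drift \cite{MPZ}. With the Chapman--Kolmogorov equation this gives $p_t^{b_0}\le C(t\wedge1)^{-d/2}$. Hence
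\begin{equation}\label{eq:pair}
\PP\big(|X(t)-X(s)|\le r\big)\le Cr^d(|t-s|\wedge1)^{-d/2}.
\end{equation}
\item Since $b_0\in L^2(\pi)$, the density $\pi$ is weakly differentiable and $\nabla\log\pi\in L^2(\pi)$ \cite{BR}.
\end{enumerate}
The constants in Section \ref{sec:aux} depend on $b_0$ only through $C_0$ and bounds on the moments of $\pi$.
\end{remark}

\section{Limit theorems for estimators}\label{sec:main}

\subsection{General result on consistency}
For $0<\alpha\le1$, define
\begin{equation}\label{eq:p}
p=\begin{cases}
d/(2\alpha)&\text{for the AMLE},\\[2pt]
\max\big\{d/2+1-\alpha,\ d/(1+\alpha)\big\}&\text{for the MLE}.
\end{cases}
\end{equation}
In every statement involving $p$ we exclude the pair $(d,\alpha)=(2,1)$, and for the MLE also $(d,\alpha)=(3,1/2)$.

\begin{theorem}\label{th:cons}
Let $0<\alpha\le1$ and $n\Delta^p\to\infty$. Then the estimator over any closed subset of $\cG_\alpha$ containing $b_0$ is consistent.
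\end{theorem}

The next two theorems show that this condition cannot be weakened.

\subsection{H\"older drifts}

\begin{theorem}\label{th:holder}
Let $0<\alpha<1$, let $\hat b$ be the estimator over $\cH_\alpha$, and write $b_0=\bar b+f_0$.
\begin{enumerate}[label=(\roman*)]
\item If $f_0\ne0$, then $\hat b$ is consistent at $b_0$ if and only if $n\Delta^p\to\infty$.
\item If $n\Delta^p\to0$, then $\|\hat b-\bar b\|_\infty\to0$ in probability.
\item For every sequence of designs,
\[
\big\|\hat b-\bar b-f_0\min\{1,c_n/|f_0|\}\big\|_\pi\to0\quad\text{in probability}.
\]
Here $c_n=\min\{c\ge0:\int(|f_0|-c)_+\,d\pi\le N_\alpha\}$, and $N_\alpha$ is the random noise level defined in \eqref{eq:M}.
\end{enumerate}
\end{theorem}

For $\alpha<1$ the AMLE has the larger exponent $p$. There is therefore a range of designs in which the MLE is consistent and the AMLE collapses, and it is reached by making $\Delta$ smaller.

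\subsection{Lipschitz drifts}
The current velocity of the stationary process \cite{Nel} is
\[
v=b_0-\tfrac12\nabla\log\pi .
\]
It vanishes when the process is reversible.

\begin{theorem}\label{th:lip}
Let $d\ge3$, and let $\hat b$ be the AMLE or the MLE over $\cP$.
\begin{enumerate}[label=(\roman*)]
\item If $n\Delta^{d/2}\to\infty$, then $\hat b$ is consistent.
\item If $\liminf n\Delta^{d/2}<\infty$, there is $\vep>0$ such that $\hat b$ is inconsistent at $b_0(x)=-\kappa x$ for every $\kappa\in(L-\vep,L]$.
\item If $n\Delta^{d/2}\to0$, then for every $b_0$ the estimator $\hat b$ converges in probability, in $L^2(\pi)$, to the $L^2(\pi)$-projection of $v$ onto $\cP$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Let $d\ge3$ and $n\Delta^{d/2}\to0$.

(a) Take $K=0$, so that $b_0=-\nabla U_0$, $\pi\propto e^{-2U_0}$ and $v=0$. If $m\le0$, the MLE converges to zero. Suppose instead that $m>0$ and that the mean $\bar x$ of $\pi$ satisfies $m|\bar x|\le R$. For independent $Y,Y'$ with law $\pi$,
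\[
\|\nabla U\|_\pi^2\ge\tfrac12\E|\nabla U(Y)-\nabla U(Y')|^2\ge m^2\|x-\bar x\|_\pi^2 .
\]
Thus the MLE converges to the OU drift $-m(x-\bar x)$. It retains nothing of $U_0$ except $\bar x$.

(b) Let $b_0(x)=-\kappa x+\chi(|x|^2)Ax$ belong to $\cP$, where $A$ is antisymmetric and $\chi$ is smooth with compact support. Then $\pi\propto e^{-\kappa|x|^2}$ and $v=\chi(|x|^2)Ax$. If $m\le0$ and $\|v\|_{(2)}\le K$, the MLE recovers the vortex exactly and loses the restoring force entirely.
\end{example}

\subsection{Smoother drifts}

\begin{theorem}\label{th:smooth}
Let $\alpha>1$, and let $\hat b$ be the AMLE or the MLE over $\cH_\alpha$.
\begin{enumerate}[label=(\roman*)]
\item The estimator $\hat b$ is consistent for every sequence of designs.
\item Suppose that $\alpha<d/2$ is not an integer, and put $\rho=T^{-(\alpha-1)/(d-2)}$. Let $\bar b(x)=-\kappa x/\sqrt{1+|x|^2}$ with $\kappa>L$, so that Condition \ref{cond} holds on all of $\cH_\alpha$. If $n\Delta^{d/2}=O(1)$ and $\sqrt\Delta=o(\rho)$, then for large $n$
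\[
c\rho\le\sup_{b_0\in\cH_\alpha}\E_{b_0}\|\hat b-b_0\|_\pi^2\le C\rho .
\]
\end{enumerate}
\end{theorem}

For $d\ge4$, both sampling assumptions in (ii) follow from $n\Delta^2\to0$.

\begin{remark}
Since $n\Delta^p=T\Delta^{p-1}$, Theorem \ref{th:cons} shows that consistency can be restored by discarding observations.

The failures have two different causes. Theorems \ref{th:holder} and \ref{th:smooth}(ii) use the additive form of the H\"older norm: the estimator gives up amplitude in order to fit noise. Theorem \ref{th:lip} involves no such trade. There the maximizer has nearly the largest admissible Hessian at almost all data points, regardless of its large-scale shape.

We do not settle the two excluded pairs, the failure of consistency for balls defined by the seminorm $[\,\cdot\,]_\alpha$ alone, or the case of multiplicative noise.
\end{remark}

\section{Auxiliary Results}\label{sec:aux}

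\subsection{The likelihood in terms of a random measure}
Let $B^i$ be a Brownian bridge from $X_i$ to $X_{i+1}$ over $[0,\Delta]$, and let $\E^*$ denote integration over the bridge with the data held fixed. Define
\[
J_i(f)=f(X_i)\cdot(X_{i+1}-X_i)\quad\text{(AMLE)},\qquad
J_i(f)=\E^*\!\int_0^\Delta f(B^i_t)\cdot dB^i_t\quad\text{(MLE)},
\]
and
\begin{equation}\label{eq:M}
J=\frac1T\sum_{i<n}J_i,\qquad
M=\frac1T\sum_{i<n}\big(J_i-\E[J_i\mid X_i]\big),\qquad
N_\alpha=\sup_{\|f\|_{(\alpha)}\le1}M(f).
\end{equation}
For the AMLE, $J$ and $M$ are random vector measures, so they can be evaluated at fields which depend on the data. The same is true for the MLE.

\begin{lemma}\label{lem:ker}
For the MLE, $J_i(f)=\sqrt\Delta\int f(X_i+\sqrt\Delta w)\cdot j_{Z_i}(w)\,dw$, where
\[
|j_z(w)|\le C\jb z^C\big(\Gamma(w)+\Gamma(w-z)\big),\qquad \Gamma(w)=|w|^{1-d}\jb w^{-d-4}.
\]
\end{lemma}

\begin{proof}
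Let $\varphi_t$ be the centered Gaussian density with covariance $tI$. A standard bridge from $0$ to $z$ has drift $(z-w)/(1-s)$, so
\[
j_z(w)=\int_0^1\varphi_{s(1-s)}(w-sz)\frac{z-w}{1-s}\,ds .
\]
Bound the Gaussian by a negative power and use $\jb{x+y}\le\jb x\jb y$. For $s\le1/2$ and any $k$, the integrand is at most $C\jb z^{k+2}s^{-(d+1)/2}\jb{w/\sqrt s}^{-k}$. For $s\ge1/2$ the same bound holds with $(1-s,w-z)$ in place of $(s,w)$. Finally, with $k=2d+3$,
\[
\int_0^1s^{-(d+1)/2}\jb{w/\sqrt s}^{-k}ds=2|w|^{1-d}\int_{|w|}^\infty t^{d-2}(1+t)^{-k}dt\le C\Gamma(w).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
Let $0<\alpha\le1$ and $b_0\in\cG_\alpha$. Then
\[
T^{-1}\ell(b)=J(b)-\tfrac12\|b\|_n^2+R_1(b),\qquad J(b)=M(b)+(b_0,b)_n+R_2(b),
\]
where $\E\sup_{\cG_\alpha}(|R_1|+|R_2|)\le C\Delta^{\alpha/2}$. Moreover $(b,b')_n\to(b,b')_\pi$ in probability, uniformly over $b,b'\in\cG_\alpha$.
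\end{lemma}

\begin{proof}
For the AMLE, $R_1=0$. For the MLE, put $x=X_i$, $z=Z_i$, $B=B^i$ and $g_t=b(B_t)-b(x)$. By Girsanov's theorem, the $i$th term of $\ell_E$ equals the $i$th term of $\ell_A$ plus $\log\E^*e^Y$, where
\[
Y=\int_0^\Delta g_t\cdot dB_t-\int_0^\Delta\big(g_t\cdot b(x)+\tfrac12|g_t|^2\big)dt .
\]
Write $B_{s\Delta}=x+\sqrt\Delta(sz+\beta_s)$, where $\beta$ is a standard bridge from $0$ to $0$. By Fernique's theorem, the variable $S=\sup|\beta|+\int_0^1|\beta_s|(1-s)^{-1}ds$ has Gaussian tails.

Let $\Xi=1+|x|+|z|$ and $\delta=\Delta^{(1+\alpha)/2}$. Since $|g_t|\le C\Delta^{\alpha/2}(\Xi+S)$, the martingale part of $Y$ has quadratic variation at most $C\delta^2(\Xi+S)^2$, and the remaining part is bounded by $C\delta(\Xi+S)^2$. The Cauchy--Schwarz inequality and the exponential supermartingale give
\[
\E^*e^{tY}\le\exp(C|t|\delta\Xi^2),\qquad |t|\le c/\delta .
\]
With $t=2$, this provides the uniform integrability needed for the continuity of $\ell_E$.

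If $\delta\Xi^2\le c/2$, take $t=\pm c/(\delta\Xi^2)$ to obtain
\[
0\le\log\E^*e^Y-\E^*Y\le\E^*[Y^2e^{|Y|}]\le C\delta^2\Xi^4 .
\]
Otherwise the final bound follows by taking $t=\pm1$. Also $|\E^*Y-J_i(b-b(x))|\le C\Delta^{1+\alpha/2}\Xi^2$. Summing over $i$ bounds $R_1$.

Next, $\E[X_{i+1}-X_i\mid X_i=x]=\Delta b_0(x)+O(\Delta^{1+\alpha/2}\jb x)$, which bounds $R_2$ for the AMLE. For the MLE there is the additional term $J_i(b-b(x))$. As a function of $z$, it is bounded by $C\delta\jb z^C$, by Lemma \ref{lem:ker}. It has mean zero under the standard Gaussian law, being a conditional expectation of an It\^o integral. Given $X_i=x$, the law of $Z_i$ has relative entropy at most $C\Delta\jb x^2$ with respect to the Gaussian law, and hence Hellinger distance at most $C\sqrt\Delta\jb x$ from it. By the Cauchy--Schwarz inequality, the conditional mean of the additional term is $O(\delta\sqrt\Delta\jb x^C)$, as required.

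For fixed $b,b'$, the last assertion follows from the ergodic theorem and Remark \ref{rem:facts}(a). Uniformity follows from the compactness of $\cG_\alpha$ and the envelope $C\jb x^2$.
\end{proof}

In particular,
\begin{equation}\label{eq:basic}
T^{-1}\ell(b)=M(b)-\tfrac12\|b-b_0\|_n^2+\tfrac12\|b_0\|_n^2+R_1(b)+R_2(b).
\end{equation}

\subsection{Upper bounds on the noise}
We repeatedly use the following consequence of martingale orthogonality and the Cauchy--Schwarz inequality. Let $D_{iQ}$, $i\ge i_0$, be $\cF_{i+1}$-measurable, and let $\omega_Q>0$ be $\cF_{i_0}$-measurable weights with $\sum_Q\omega_Q^{-1}\le a$. Then
\begin{equation}\label{eq:cs}
\sum_Q\E\Big|\sum_i\big(D_{iQ}-\E[D_{iQ}\mid\cF_i]\big)\Big|
\le\Big(a\sum_i\E\sum_Q\omega_QD_{iQ}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:cell}
Let $r\le1$, and let $g_Q$, $Q\in\cD_r$, be deterministic fields with $|g_Q|\le1_Q$.
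\begin{enumerate}[label=(\roman*)]
\item $\sum_Q\jb{x_Q}\E|M(g_Q)|\le CT^{-1/2}r^{-d/2}$. For the MLE and $h=r/\sqrt\Delta\le1$, the right side may be multiplied by $h$ if $d\ge3$, and by $h\sqrt{\log(e/h)}$ if $d=2$.
\item $\E|M|(\R^d)\le C\Delta^{-1/2}$. For the MLE with $d\ge3$ and $\lambda\ge1$, the right side may be multiplied by $\lambda^{-1/d}$.
\item $\sum_Q\E|M(g_Q)|\le C/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:cs} with $D_{iQ}=\jb{x_Q}J_i(g_Q)$, $\omega_Q=\jb{x_Q}^{d+1}$ and $a=Cr^{-d}$. For the AMLE, $\E\sum_Q\omega_QD_{iQ}^2\le C\Delta$. For the MLE, Lemma \ref{lem:ker} bounds this expectation by
\[
C\Delta\sup_y\sum_{Q\in\cD_h}\Big(\int_{Q+y}|w|^{1-d}\jb w^{-3}dw\Big)^2 .
\]
The sum is bounded because the integrand is integrable. For $h\le1$ it is at most $Ch^2\sum_{k\ge1}k^{1-d}(1+kh)^{-6}$, which gives the improvement.

(ii) The first bound follows from $\E|J_i|(\R^d)\le C\sqrt\Delta$. For the second, let $h=\lambda^{-1/d}$. Split $j_z$ into two parts which obey the bound of Lemma \ref{lem:ker} with $\Gamma1_{\{|w|\le h\}}$ and $\Gamma1_{\{|w|>h\}}$, respectively, in place of $\Gamma$. The first part contributes at most $C\Delta^{-1/2}h$. The second contributes a measure with a density $u$, and martingale orthogonality gives
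\[
\E\int\jb x^{d+1}|u(x)|^2dx\le C\frac n{T^2}\Delta^{1-d/2}h^{2-d}=C\Delta^{-1}h^2 .
\]
Hence $\E\int|u|\le C\Delta^{-1/2}h$.

(iii) For $r\le\sqrt\Delta$, use (ii). Otherwise divide the indices into at most $2T/r^2$ blocks, each of at most $\lceil r^2/\Delta\rceil$ consecutive steps. On the block starting at $i_0$, apply \eqref{eq:cs} with $D_{iQ}=J_i(g_Q)$, $\omega_Q=\jb{(x_Q-X_{i_0})/r}^{d+1}$ and $a=C$. The variables $(X_i-X_{i_0})/r$ have bounded moments, so $\E\sum_Q\omega_QD_{iQ}^2\le C\Delta$. Each block thus contributes at most $Cr/T$.
\end{proof}

\begin{proposition}\label{prop:up}
\begin{enumerate}[label=(\roman*)]
\item If $0<\alpha\le1$ and $n\Delta^p\to\infty$, then $\E\sup_{\cG_\alpha}|M|\to0$.
\item If $\beta>1$, then $\E N_\beta\to0$ for every sequence of designs. If also $\beta<d/2$, then $\E N_\beta\le CT^{-(\beta-1)/(d-2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
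(i) Let $b^{(r)}$ equal $b(x_Q)$ on each $Q\in\cD_r$. Then $|b^{(1)}|\le C\jb{x_Q}$ on $Q\in\cD_1$. For $r<1$, the field $b^{(r)}-b^{(2r)}$ is constant on the cubes of $\cD_r$, and $|b^{(r)}-b^{(2r)}|+|b-b^{(r)}|\le Cr^\alpha$. If $S(r)$ denotes the bound in Lemma \ref{lem:cell}(i), it follows that
\[
\E\sup_{\cG_\alpha}|M|\le C\sum_{r_0\le r\le1}r^\alpha S(r)+Cr_0^\alpha\,\E|M|(\R^d).
\]
Note that $\alpha<d/2$ and $\lambda\to\infty$.

For the AMLE, the choice $r_0\asymp n^{-1/d}$ gives the bound $Cn^{-\alpha/d}\Delta^{-1/2}$, which tends to zero.

For the MLE, the scales $r\ge\sqrt\Delta$ contribute $C(n\Delta^{d/2+1-\alpha})^{-1/2}$. If $d<2+2\alpha$, the remaining scales form a convergent series of the same order, and we let $r_0\to0$. If $d>2+2\alpha$, take $r_0\asymp n^{-1/d}$. By Lemma \ref{lem:cell}(i) and (ii), the remaining terms are then at most $Cn^{-(1+\alpha)/d}\Delta^{-1}$. The only other case is $(d,\alpha)=(4,1)$, where the same choice gives $C\lambda^{-1/2}\log(e\lambda)$. All these bounds tend to zero.

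(ii) Replace the value at $x_Q$ by the Taylor polynomial of degree $\lceil\beta\rceil-1$. On each cube, the difference of successive approximations is a combination of boundedly many fixed fields $g_Q$, with coefficients $O(r^\beta)$. Lemma \ref{lem:cell}(i) and (iii) give
\begin{equation}\label{eq:series}
\E N_\beta\le C\sum_{r\le1}r^\beta\min\{r^{-1},\,T^{-1/2}r^{-d/2}\}.
\end{equation}
The first assertion follows by dominated convergence. For the second, split the sum at $r=T^{-1/(d-2)}$.
\end{proof}

\subsection{Lower bounds on the noise}
Let $n_*=\sum_{k=1}^n(k\Delta\wedge1)^{-d/2}$. Then
\begin{equation}\label{eq:nstar}
n\vee\Delta^{-d/2}\le n_*\le n+C\Delta^{-d/2}\log(1/\Delta),
\end{equation}
and the logarithm can be omitted when $d\ge3$. Put $\theta=0$ for the AMLE and $\theta=1$ for the MLE, and let
\[
q=\frac{d(1+\theta)}{2(\alpha+\theta)} .
\]
The first lemma fits the data one point at a time.

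\begin{lemma}\label{lem:point}
Let $0<\alpha\le1$ and $\vep>0$. There is $c>0$ such that, for large $n$ and with probability at least $1-\vep$, some smooth function $V$ satisfies
\[
\|\nabla V\|_{(\alpha)}\le1,\qquad \|\nabla V\|_\infty\le Cn^{-\alpha/d},\qquad
J(\nabla V)\ge c\,(n_*\Delta^q)^{-(\alpha+\theta)/d}.
\]
\end{lemma}

\begin{proof}
Let $r=\eta n_*^{-1/d}$, where $\eta$ is small. We construct $V$ with $|\nabla V|\le Cr^\alpha$ and $|D^2V|\le Cr^{\alpha-1}$, and then divide by a constant.

{\em The AMLE.} Call $X_i$ isolated if no other data point lies within distance $2r$ of it. By \eqref{eq:pair}, this fails with probability at most $C\eta^d$. Place a bump in the ball of radius $r$ around each isolated $X_i$, so that $\nabla V(X_i)=r^\alpha Z_i/|Z_i|$. Then
\[
J(\nabla V)=r^\alpha\Delta^{-1/2}\,n^{-1}\sum_{X_i\text{ isolated}}|Z_i| .
\]
The average of all the $|Z_i|$ converges in probability to a positive constant. The expected contribution of the points which are not isolated is at most $C\eta^{d/2}$. The claim follows.

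{\em The MLE.} Let $V$ be $r^{1+\alpha}$ times a mollification, at radius $r$, of the indicator of $\bigcup_{j\le n}B(X_j,r)$. Thus $0\le V\le r^{1+\alpha}$, with equality on the right at each data point. Also $V=0$ at distance greater than $2r$ from the data.

Fix $i$, and put $z=Z_i$ and $F(w)=V(X_i+\sqrt\Delta w)$. Represent the rescaled bridge at time $s$ as $\beta_s=sz+\sqrt{s(1-s)}\,\xi$, with $\xi$ standard Gaussian. Let $\phi(s)=\E^*F(\beta_s)$ and $a(s)=\E^*\tr D^2F(\beta_s)$. By It\^o's formula,
\[
J_i(\nabla V)=F(z)-F(0)-\tfrac12\int_0^1a(s)\,ds .
\]
Since $\phi'=z\cdot\E^*\nabla F(\beta_s)+\frac12(1-2s)a$, we have
\[
\tfrac12a=(1-2s)\big(\phi'-z\cdot\E^*\nabla F(\beta_s)\big)+2s(1-s)a .
\]
Integration by parts in $s$, followed by Gaussian integration by parts, now yields
\begin{equation}\label{eq:identity}
J_i(\nabla V)=2V(X_{i+1})-\int_0^1\E^*\big[V(B^i_{s\Delta})H_s\big]ds,
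\qquad
H_s=2+2(|\xi|^2-d)-\frac{(1-2s)\,z\cdot\xi}{\sqrt{s(1-s)}} .
\end{equation}

Compare the joint law of the data and $B^i$ with that of the data and the true path on the $i$th step. By the Markov property and the chain rule, the relative entropy of the latter with respect to the former is at most $\frac12\Delta\|b_0\|_\pi^2$. Pinsker's inequality and \eqref{eq:pair} give
\[
\PP\big(V(B^i_{s\Delta})\ne0\big)\le C\sqrt\Delta+C\eta^d(s(1-s))^{-d/2}.
\]
By the Cauchy--Schwarz inequality, the integral in \eqref{eq:identity} has expected absolute value at most
\[
Cr^{1+\alpha}\int_0^1(s(1-s))^{-1/2}\min\big\{1,\ \sqrt\Delta+\eta^d(s(1-s))^{-d/2}\big\}^{1/2}ds .
\]
The last integral tends to zero as $(\eta,\Delta)\to0$. Sum over $i$ and use Markov's inequality. For small $\eta$, we obtain $J(\nabla V)\ge r^{1+\alpha}/\Delta$ with probability at least $1-\vep$.
\end{proof}

The second lemma fits the data on cubes which are visited repeatedly.

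\begin{lemma}\label{lem:cube}
Let $\alpha,\vep,C_1>0$. There are $A,c>0$ with the following property. If $A\sqrt\Delta\le r\to0$ and
\begin{equation}\label{eq:visits}
1+\sum_{k=1}^n\min\{1,\,r^d(k\Delta\wedge1)^{-d/2}\}\le C_1nr^d,
\end{equation}
then $\PP(N_\alpha\ge cT^{-1/2}r^{\alpha-d/2})\ge1-\vep$ for large $n$.
\end{lemma}

\begin{proof}
Let $Q$ run over the $2^d$ grids obtained by shifting $\cD_r$ by the vectors in $\{0,r/2\}^d$. Let $0\le\chi_Q\le1$ be a rescaled smooth bump supported inside $Q$, equal to one on the concentric cube of half the side. Then $\sum_Q\chi_Q^2\ge1$. Put
\[
Y_Q=\sum_i\chi_Q(X_i)\big(W^1((i+1)\Delta)-W^1(i\Delta)\big),\qquad \tau_Q=\Delta\sum_i\chi_Q(X_i)^2 .
\]
Within each grid, the $Y_Q$ are terminal values of orthogonal continuous martingales with quadratic variations $\tau_Q$. By the Burkholder--Davis--Gundy inequality, \eqref{eq:pair} and \eqref{eq:visits},
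\[
\E\sum_QY_Q^4+\E\Big(\sum_Q(Y_Q^2-\tau_Q)\Big)^2\le C\sum_Q\E\tau_Q^2\le CT^2r^d .
\]
Since $\sum_Q\tau_Q\ge T$, we have $\sum_QY_Q^2\ge T/2$ with probability tending to one. H\"older's inequality gives, with probability at least $1-\vep/2$,
\[
\sum_Q|Y_Q|\ge\Big(\sum_QY_Q^2\Big)^{3/2}\Big(\sum_QY_Q^4\Big)^{-1/2}\ge c_1T^{1/2}r^{-d/2},
\]
where $c_1$ does not depend on $A$.

Let $g_Q=\chi_Qe_1$. The difference $TM(g_Q)-Y_Q$ is the compensated sum of
\[
D_{iQ}=J_i\big(g_Q-g_Q(X_i)\big)+\chi_Q(X_i)\int_{i\Delta}^{(i+1)\Delta}b_0^1(X(t))\,dt .
\]
Lemma \ref{lem:ker}, the bound $|\nabla\chi_Q|\le C/r$ and the bounded overlap of the cubes imply
\[
\E\sum_Q\jb{x_Q}^{d+1}D_{iQ}^2\le C\Delta(A^{-2}+\Delta).
\]
By \eqref{eq:cs},
\[
\sum_Q\E|TM(g_Q)-Y_Q|\le C(A^{-1}+\sqrt\Delta)\,T^{1/2}r^{-d/2}.
\]
Choose $A$ large. With probability at least $1-\vep$, one of the grids then satisfies $\sum_Q|M(g_Q)|\ge c_2T^{-1/2}r^{-d/2}$. On that grid take $f=r^\alpha\sum_Q\operatorname{sign}(M(g_Q))\,g_Q$, for which $\|f\|_{(\alpha)}\le C$.
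\end{proof}

\begin{proposition}\label{prop:low}
Let $0<\alpha<1$. If $n\Delta^p$ is bounded, then $N_\alpha$ does not tend to zero in probability. If $n\Delta^p\to0$, then $N_\alpha\to\infty$ in probability.
\end{proposition}

\begin{proof}
Here $q>d/2$, so $n_*\Delta^q=n\Delta^q+o(1)$ by \eqref{eq:nstar}. By Lemma \ref{lem:exp}, the field in Lemma \ref{lem:point} satisfies $M(\nabla V)=J(\nabla V)+o_\PP(1)$. This proves both assertions with $q$ in place of $p$.

We have $p=q$ except for the MLE with $d<2+2\alpha$, where $p=d/2+1-\alpha>q$. In that case, by passing to subsequences, we may assume that $n\Delta^q$ either tends to zero or is bounded below. The first alternative has just been treated. In the second, $n_*\le Cn$ and $\lambda\to\infty$. Thus \eqref{eq:visits} holds for $r=A\sqrt\Delta$, with $C_1$ independent of $A\ge1$. Lemma \ref{lem:cube} gives $N_\alpha\ge c(n\Delta^p)^{-1/2}$ with probability at least $1-\vep$.
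\end{proof}

\subsection{Clusters of observations}
The next lemma is the geometric input for Theorem \ref{th:lip}(iii). Although the path is connected, almost all observations lie in small cores of disjoint balls.

\begin{lemma}\label{lem:cover}
Let $d\ge3$ and $\lambda\to0$. Given $\vartheta,\vep\in(0,1/4)$ and $A_0\ge1$, there is $A_1$ such that the following holds for large $n$, with probability at least $1-4\vep$. There are disjoint balls $B(x_j,r_j)$, with $A_0\sqrt\Delta\le r_j\le A_1\sqrt\Delta$, such that
\[
\pi_n\Big(\bigcup_jB(x_j,\vartheta r_j)\Big)\ge1-2\vep .
\]
\end{lemma}

\begin{proof}
Call $(x,r)$ a cluster for a measure $\mu$ if $\mu(B(x,2r))<(1+\vep)\,\mu(B(x,\vartheta r))$.

Let $\beta$ be a two-sided Brownian motion with $\beta_0=0$, and let $\mu$ be its occupation measure. For each $t$, the path stays in $B(0,\vartheta)$ during $[0,t]$ with positive probability. Given this event, the expected time spent in $B(0,2)$ outside $[0,t]$ is bounded independently of $t$, because $d\ge3$. Taking $t$ large shows that $(0,1)$ is a cluster for $\mu$ with positive probability. Brownian scaling is ergodic. Hence there is $k_0$ such that, with probability greater than $1-\vep^2$, one of the pairs $(0,2^k)$, $0\le k\le k_0$, is a cluster.

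The path is continuous and transient, and it spends no time on any given sphere. Therefore, for each $a>0$, almost surely
\[
A^{-2}\#\{l\in\mathbb Z:|\beta_{l/A^2}|<a\}\to\mu(B(0,a))\qquad\text{as }A\to\infty .
\]
Fix a large $A\ge A_0$ and put $A_1=2^{k_0}A$. By scaling, the following holds for all large $l_0$. With probability greater than $1-\vep^2$, one of the pairs $(0,2^kA)$ is a cluster for the counting measure of $\{\beta_l:|l|\le l_0\}$.

Let $l_0\le i<n-l_0$. By Girsanov's theorem and Pinsker's inequality, the law of the vector $((X_{i+l}-X_i)/\sqrt\Delta)_{|l|\le l_0}$ is within $C\sqrt{l_0\Delta}$, in total variation, of the law of $(\beta_l)_{|l|\le l_0}$. By \eqref{eq:pair},
\[
\E\,\#\big\{j:\ |j-i|>l_0,\ |X_j-X_i|\le2A_1\sqrt\Delta\big\}\le CA_1^d\big(l_0^{1-d/2}+\lambda\big).
\]
Choose $l_0$ large, and then $n$ large. With probability at least $1-3\vep^2$, one of the pairs $(X_i,2^kA\sqrt\Delta)$ is then a cluster for $\pi_n$. By Markov's inequality, with probability at least $1-4\vep$ this happens for at least $(1-\vep)n$ indices $i$.

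List these clusters $(x,r)$ in order of decreasing radius. Keep the ball $B(x,r)$ whenever it is disjoint from the balls already kept. Every listed center then lies in the double $B(x_j,2r_j)$ of a ball that was kept. Consequently
\[
1-\vep\le\sum_j\pi_n(B(x_j,2r_j))\le(1+\vep)\sum_j\pi_n(B(x_j,\vartheta r_j)).\qedhere
\]
\end{proof}

\section{Proofs of consistency and inconsistency}\label{sec:proofs}

\begin{proof}[{\bf Proof of Theorem \ref{th:cons}}]
Since $\ell(\hat b)\ge\ell(b_0)$, Lemma \ref{lem:exp} and \eqref{eq:basic} give
\begin{equation}\label{eq:wald}
\tfrac12\|\hat b-b_0\|_\pi^2\le M(\hat b-b_0)+o_\PP(1).
\end{equation}
Apply Proposition \ref{prop:up}(i).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:holder}}]
Write $N=N_\alpha$, $\hat f=\hat b-\bar b$, and
\[
\Phi(f)=\tfrac12\|f-f_0\|_\pi^2+N\|f\|_\infty .
\]
We show that $\hat f$ nearly minimizes $\Phi$.

Fix $\eta\in(0,1)$ and $\delta>0$, and apply Lemma \ref{lem:split} with a fixed small $s$. The smooth parts $f^\flat$ have bounded $\|\cdot\|_{(2)}$ norms. By Proposition \ref{prop:up}(ii), $M(f^\flat)=o_\PP(1)$ uniformly. It follows that, uniformly over $\|f\|_{(\alpha)}\le L$,
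\begin{equation}\label{eq:budget}
M(f)\le(1+\eta)(L-\|f\|_\infty)N+o_\PP(1).
\end{equation}
Applying the same splitting to a field that attains $N$, we obtain $g$ with
\begin{equation}\label{eq:g}
\|g\|_{(\alpha)}\le1,\qquad\|g\|_\infty\le\delta,\qquad M(g)\ge N/(1+\eta)-o_\PP(1).
\end{equation}

Now let $\|f\|_{(\alpha)}\le L$, and put $a=L-\|f\|_\infty$. Let $f_\eta$ be the mollification of $f$ at radius $\eta$ by a nonnegative kernel. At distance $t$, the H\"older quotient of $f_\eta+ag$ is at most
\[
a+\min\{C_\eta t^{1-\alpha},\,2L\delta t^{-\alpha}\}.
\]
For small $\delta$ we therefore have $\|f_\eta+ag\|_{(\alpha)}\le L+2\eta$. The field $f'=L(L+2\eta)^{-1}(f_\eta+ag)$ is admissible, and uniformly in $f$,
\[
\|f'-f\|_\infty\le C\eta^\alpha,\qquad M(f')\ge(a-C\eta)N-o_\PP(1).
\]
Compare $\ell(\bar b+\hat f)$ with $\ell(\bar b+f')$, using \eqref{eq:basic} and \eqref{eq:budget}. As $\eta$ is arbitrary,
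\begin{equation}\label{eq:Phi}
\Phi(\hat f)\le\inf_{\|f\|_{(\alpha)}\le L}\Phi(f)+(1+N)\,o_\PP(1).
\end{equation}

Among fields bounded by $c$, the closest to $f_0$ is $f_0\min\{1,c/|f_0|\}$. The function $c\mapsto\frac12\int(|f_0|-c)_+^2d\pi+Nc$ is minimized at $c_n$. Hence $f_*=f_0\min\{1,c_n/|f_0|\}$ minimizes $\Phi$ over all bounded fields. It is admissible, because projection onto a ball is a contraction. Strong convexity and \eqref{eq:Phi} give
\[
\|\hat f-f_*\|_\pi^2\le(1+N)\,o_\PP(1).
\]
When $N\ge L$ we have $f_*=0$, and \eqref{eq:Phi} also gives
\begin{equation}\label{eq:collapse}
\|\hat f\|_\infty\le L^2/(2N)+o_\PP(1).
\end{equation}
Use the first bound on $\{N\le A\}$ and the second on $\{N>A\}$, and let $A\to\infty$. This proves (iii).

Part (ii) follows from \eqref{eq:collapse} and Proposition \ref{prop:low}. Finally, (iii) implies
\[
\|\hat b-b_0\|_{L^1(\pi)}=\min\{N,\|f_0\|_{L^1(\pi)}\}+o_\PP(1).
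\]
Part (i) follows from Theorem \ref{th:cons} and from Proposition \ref{prop:low} applied along a subsequence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:lip}}]
Part (i) is a case of Theorem \ref{th:cons}.

\smallskip\noindent
{\em An upper bound for the likelihood.} Define $G_i(U)$ by
\[
J_i(-\nabla U)=U(X_i)-U(X_{i+1})+G_i(U).
\]
Explicitly,
\[
G_i(U)=\begin{cases}
U(X_{i+1})-U(X_i)-\nabla U(X_i)\cdot(X_{i+1}-X_i)&\text{(AMLE)},\\[2pt]
\frac12\E^*\int_0^\Delta\tr D^2U(B^i_t)\,dt&\text{(MLE)}.
\end{cases}
\]
The second expression is It\^o's formula, extended to Lipschitz gradients by mollification. Let $G_i^0=G_i(|x|^2/2)$. Then $mG_i^0\le G_i(U)\le LG_i^0$, and $T^{-1}\sum_iG_i^0\to d/2$ in probability. The boundary term $U(X_0)-U(X_n)$ is $O_\PP(1)$, uniformly over the class.

For the rotational part, Lemma \ref{lem:exp} and Proposition \ref{prop:up}(ii) give $J(f)=(b_0,f)_\pi+o_\PP(1)$ uniformly. Since $\operatorname{div}f=0$, we have $(b_0,f)_\pi=(v,f)_\pi$. By stationarity,
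\[
(v,\nabla U)_\pi=\int\big(b_0\cdot\nabla U+\tfrac12\tr D^2U\big)d\pi=0 .
\]
Both integrations by parts are justified by Remark \ref{rem:facts}(c). Thus, for every sequence of designs and uniformly over $b\in\cP$,
\begin{equation}\label{eq:upper}
T^{-1}\ell(b)\le\Lambda(b)+o_\PP(1),\qquad
\Lambda(b):=\frac{Ld}2+(v,b)_\pi-\frac12\|b\|_\pi^2 .
\end{equation}

\smallskip\noindent
{\em Proof of (iii).} We show that the bound \eqref{eq:upper} is nearly attained close to every element of $\cP$.

Fix $b=-\nabla U+f\in\cP$ such that $U$ is smooth, $D^2U$ is Lipschitz, $|\nabla U(0)|<R$, and
\[
(m+2\eta)I\le D^2U\le(L-2\eta)I
\]
for all small $\eta>0$. Such drifts are dense in $\cP$. To see this, mollify a given potential and take a convex combination with $(m+L)|x|^2/4$.

For $\vartheta<1/4$, choose a smooth cutoff $0\le\chi\le1$ which equals one on $[0,2\vartheta]$, vanishes on $[1,\infty)$, and satisfies
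\[
t|\chi'(t)|+t^2|\chi''(t)|\le C/|\log\vartheta| .
\]
A fixed smooth function of $\log t/\log(2\vartheta)$ will do. On the event of Lemma \ref{lem:cover}, define
\[
\tilde U(x)=U(x)+\frac12\sum_j\chi\Big(\frac{|x-x_j|}{r_j}\Big)(x-x_j)^T\big((L-2\eta)I-D^2U(x_j)\big)(x-x_j).
\]
On $B(x_j,r_j)$,
\[
D^2\tilde U=(1-\chi)D^2U(x_j)+\chi(L-2\eta)I+O(1/|\log\vartheta|)+O(r_j).
\]
Moreover $\|\nabla\tilde U-\nabla U\|_\infty\le CA_1\sqrt\Delta$. Fix $\vartheta$ small in terms of $\eta$. For large $n$, the drift $\tilde b=-\nabla\tilde U+f$ then belongs to $\cP$, and $D^2\tilde U\ge(L-3\eta)I$ on each ball $B(x_j,2\vartheta r_j)$.

Suppose that $X_i$ lies in a core $B(x_j,\vartheta r_j)$. Then the last Hessian bound holds within distance $\vartheta A_0\sqrt\Delta$ of $X_i$. The segment from $X_i$ to $X_{i+1}$ leaves this neighborhood only if $|Z_i|\ge\vartheta A_0$. The bridge $B^i$ leaves it with conditional probability at most $C\jb{Z_i}/(\vartheta A_0)$. For both likelihoods and all $i$, therefore,
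\[
G_i(\tilde U)\ge(L-3\eta)G_i^0-C\Delta\jb{Z_i}^3\Big(1_{\{X_i\text{ lies in no core}\}}+\frac1{\vartheta A_0}\Big).
\]
Sum over $i$ and use the Cauchy--Schwarz inequality and Lemma \ref{lem:exp}. On an event of probability at least $1-4\vep$,
\[
T^{-1}\ell(\tilde b)\ge\Lambda(b)-\frac{3\eta d}2
-C\Big(\sqrt\vep+\frac1{\vartheta A_0}\Big)\Big(\frac1n\sum_i\jb{Z_i}^6\Big)^{1/2}-o_\PP(1).
\]
The last average has bounded mean. Choose first $\eta$ and $\vartheta$ small, and then $\vep$ small and $A_0$ large. Since $\ell(\hat b)\ge\ell(\tilde b)$, \eqref{eq:upper} yields $\Lambda(\hat b)\ge\Lambda(b)-o_\PP(1)$.

By density, $\Lambda(\hat b)\to\max_\cP\Lambda$ in probability. Up to a constant, $\Lambda(b)=-\frac12\|b-v\|_\pi^2$. As $\cP$ is closed and convex, (iii) follows.

\smallskip\noindent
{\em Proof of (ii).} Pass to a subsequence on which $\lambda$ is bounded, so that $n_*\Delta^{d/2}$ is bounded too. Let $b_0=-\kappa x$ with $\max\{m,L/2\}\le\kappa\le L$. Then $v=0$ and $\|x\|_\pi^2=d/(2\kappa)$.

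Apply Lemma \ref{lem:point} with $\alpha=1$. With probability at least $1/2$, there is $V$ with $|D^2V|\le1$, $\|\nabla V\|_\infty\le Cn^{-1/d}$ and $J(\nabla V)\ge c$. The constant $c>0$ does not depend on $\kappa$.

For $0<t\le(L-m)/2$ and large $n$, the drift $b_t=-(L-t)x+t\nabla V$ belongs to $\cP$, and
\[
T^{-1}\ell(b_t)\ge\frac{(L-t)d}2+ct-\frac{d(L-t)^2}{4\kappa}-o_\PP(1).
\]
If $\hat b$ is consistent, then \eqref{eq:upper} gives $T^{-1}\ell(\hat b)\le Ld/2-\kappa d/4+o_\PP(1)$. Consistency thus forces
\[
ct\le\frac{td}2+\frac d{4\kappa}\big((L-t)^2-\kappa^2\big).
\]
At $\kappa=L$ the right side equals $dt^2/(4L)$. For a fixed small $t$, the inequality therefore fails for all $\kappa$ near $L$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:smooth}}]
Part (i) follows from \eqref{eq:wald} and Proposition \ref{prop:up}(ii).

For (ii), let $\mathcal V(x)=\exp(\gamma\sqrt{1+|x|^2})$. For every small $\gamma>0$, the generator maps $\mathcal V$ to a function bounded above by $C-c\mathcal V$, uniformly over $\cH_\alpha$. The lower density bound of \cite{MPZ} gives a uniform minorization on compact sets. By Harris' theorem \cite{HM},
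\begin{equation}\label{eq:harris}
\|p_t^{b_0}(x,\cdot)-\pi\|_{L^1}\le C\mathcal V(x)e^{-ct},\qquad\int\mathcal V^2d\pi\le C .
\end{equation}
In particular, the quantitative estimates of Section \ref{sec:aux} are uniform in $b_0$.

\smallskip\noindent
{\em Upper bound.} By \eqref{eq:basic} on $\cG_1$ and Proposition \ref{prop:up}(ii),
\[
\E\|\hat b-b_0\|_n^2\le C\rho+C\sqrt\Delta .
\]
It remains to change the norm. For scalar functions $|g_Q|\le1_Q$, $Q\in\cD_r$, \eqref{eq:harris} gives
\[
\sum_Q\jb{x_Q}^{d+1}\big|\operatorname{Cov}\big(g_Q(X(0)),g_Q(X(t))\big)\big|\le Ce^{-ct}.
\]
Hence $\sum_Q\E|(\pi_n-\pi)(g_Q)|\le C\min\{1,T^{-1/2}r^{-d/2}\}$. The functions $|b-b_0|^2$, $b\in\cH_\alpha$, have bounded $\|\cdot\|_{(\alpha)}$ norms. The chaining that gave \eqref{eq:series} therefore shows that
\[
\E\sup_{b\in\cH_\alpha}\big|\,\|b-b_0\|_n^2-\|b-b_0\|_\pi^2\big|\le C\rho .
\]

\smallskip\noindent
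{\em Lower bound.} Put $r_T=T^{-1/(d-2)}$. Then $\rho=r_T^{\alpha-1}=T^{-1/2}r_T^{\alpha-d/2}$, and $\sqrt\Delta\le Cr_T$. For $r\ge\sqrt\Delta$, the left side of \eqref{eq:visits} is at most $C(r^2/\Delta+nr^d)$. If also $r\ge r_T$, this is at most $Cnr^d$. Apply Lemma \ref{lem:cube} with $r$ a large multiple of $r_T$. We obtain $\PP(N_\alpha\ge c\rho)\ge0.9$, uniformly in $b_0$.

Fix $\eta\in(0,1)$ and $\beta\in(\alpha,d/2)$, and apply Lemma \ref{lem:split} with $s=\sqrt{r_T}$. By Proposition \ref{prop:up}(ii), for $f$ ranging over a bounded set for $\|\cdot\|_{(\alpha)}$,
\[
\E\sup_f|M(f^\flat)|\le C_\eta s^{\alpha-\beta}r_T^{\beta-1}=o(\rho),\qquad
\|f^\sharp\|_\infty^2\le Cr_T^\alpha=o(\rho).
\]
Thus \eqref{eq:budget} and \eqref{eq:g} hold with errors $o_\PP(\rho)$ and with $\delta^2=o(\rho)$. Write $\hat b=\bar b+\hat f$ and $b_0=\bar b+f_0$. Comparing $\hat b$ with $\bar b+Lg$ in \eqref{eq:basic}, we find
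\begin{equation}\label{eq:amp}
N_\alpha\|\hat f\|_\infty\le2\eta LN_\alpha+\|f_0\|_n^2+o_\PP(\rho).
\end{equation}

Fix a nonzero $\Psi\in C_c^\infty(\R^d)$ with $\|\nabla\Psi\|_{(\alpha)}\le L$. Take $f_0=\nabla\Psi(\cdot-y)$, where $e^{-2\kappa|y|}=\vep\rho$. The stationary density is proportional to $\exp(-2\kappa\sqrt{1+|x|^2}+2\Psi(x-y))$, so it is of order $\vep\rho$ on the support of $f_0$. In particular $\E\|f_0\|_n^2\le C\vep\rho$.

For small $\eta$ and $\vep$, \eqref{eq:amp} shows that $\|\hat f\|_\infty\le\frac12\|f_0\|_\infty$ with probability at least $1/2$. On this event,
\[
\|\hat f-f_0\|_\pi^2\ge\int\big(|f_0|-\tfrac12\|f_0\|_\infty\big)_+^2d\pi\ge c\vep\rho .\qedhere
\]
\end{proof}

\appendix
\section{}\label{sec:app}

The following lemma removes the smooth part of a H\"older function while almost preserving its seminorm.

\begin{lemma}\label{lem:split}
Let $\alpha>0$ be noninteger, let $\beta>\alpha$, and let $\eta>0$. For all sufficiently small $s>0$, every field $f$ with $\|f\|_{(\alpha)}<\infty$ can be written as $f=f^\flat+f^\sharp$, where
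\[
\|f^\sharp\|_{(\alpha)}\le(1+\eta)[f]_\alpha,\qquad
\|f^\sharp\|_\infty\le Cs^\alpha[f]_\alpha,\qquad
\|f^\flat\|_{(\beta)}\le C_\eta s^{\alpha-\beta}\|f\|_{(\alpha)} .
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\alpha\rfloor$, $\gamma=\alpha-k$ and $a=[f]_\alpha$. Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. For a small $\tau>0$ and $1\le j\le j_0$, let $f_j$ be the mollification of $f$ at radius $r_j=s\tau^j$. The usual estimates give
\[
\|D^l(f-f_j)\|_\infty\le Car_j^{\alpha-l}\quad(l\le k),\qquad
[f_j]_\alpha\le Ca,\qquad
\|D^{k+1}f_j\|_\infty\le Car_j^{\gamma-1},
\]
and $\|f_j\|_{(\beta)}\le Cr_j^{\alpha-\beta}\|f\|_{(\alpha)}$. Put $f^\flat=j_0^{-1}\sum_jf_j$ and $f^\sharp=f-f^\flat$.

At distance $t$, the $\gamma$-H\"older quotient of $D^k(f-f_j)$ is at most
\[
a\min\big\{1+C(t/r_j)^{1-\gamma},\ C(r_j/t)^\gamma,\ C\big\}.
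\]
For a given $t$, at most one index $j$ satisfies $\sqrt\tau<t/r_j<1/\sqrt\tau$. For small $\tau$, it follows that
\[
[f^\sharp]_\alpha\le a\big(1+C\tau^{(1-\gamma)/2}+C/j_0\big).
\]
The other terms of $\|f^\sharp\|_{(\alpha)}$ sum to at most $Cas^\gamma$. Choose $\tau$ and $j_0$ in terms of $\eta$, and then take $s$ small.
\end{proof}

\end{document}
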